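\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Def}{Definition}
\newtheorem{Cor}{Corollary}
\numberwithin{equation}{section}

\newcommand{\re}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\al}{\alpha}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[The closed convex hull of the projections]
{The closed convex hull of the orthogonal projections onto convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
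\maketitle

{\small\noindent{\bf Abstract.}
Convex combinations of orthogonal projections onto closed convex sets are the operators behind parallel projection methods, and they serve as model examples of firmly nonexpansive operators. We determine which operators they can approximate in a real Hilbert space of dimension $n\le\infty$. Every proximal mapping is within $6/\sqrt{\min\{m,n\}}$ of a convex combination of $m$ projections, uniformly on the unit ball, and in the worst case this bound is optimal up to an absolute constant, for all $m$ and $n$. Hence the closed convex hull of the projections, for uniform convergence on bounded sets, is the set of all proximal mappings if and only if $n=\infty$. For sets containing the origin, the same statements hold with the proximal mappings of $h^2/2$, where $h$ is convex, nonnegative and vanishes at the origin. For finite $n$ we describe the hull by an integral representation. We also write gradient fields with derivative between $\eps I$ and $(1-\eps)I$ exactly as countable convex combinations of projections: on any ball if $n=\infty$ and the derivative is uniformly continuous on bounded sets, and locally if $2\le n<\infty$ and the field is of class $C^3$.}

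\section{Introduction}\label{s1}

Let $H\ne\{0\}$ be a real Hilbert space and $n$ its dimension, with $n=\infty$ when $H$ is infinite dimensional. By a {\it projection} we mean the orthogonal (nearest point) projection $P_C$ onto a nonempty, closed and convex set $C\subset H$. The Convex Feasibility Problem asks for a point in the intersection of such sets $C_1,\dots,C_m$. The Parallel Projection Method, which originates in \cite{Cim}, deals with it by iterating the operator
\begin{equation}\label{eA}
A=\sum_{i=1}^m\al_iP_{C_i},\qquad \al_i>0,\quad\sum_{i=1}^m\al_i=1 .
\end{equation}
We write $\cA_m$ for the set of operators \eqref{eA}, and $\cA_m^0$ for the set of those in which every $C_i$ contains the origin. Up to a translation, $\cA^0_m$ corresponds to the consistent problems. Three families of operators will be compared with these.

\begin{Def}\label{d1}
An operator $T:H\to H$
\begin{itemize}
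\item[i)] is {\rm firmly nonexpansive} if $\|T(x)-T(y)\|^2\le\la T(x)-T(y),x-y\ra$ for all $x,y\in H$;
\item[ii)] is a {\rm proximal mapping}, written $T\in\cP$, if
$$T(x)=\prox_\phi(x):=\operatorname{argmin}_{y\in H}\left\{\phi(y)+\tfrac12\|x-y\|^2\right\}$$
for some proper, convex and lower semicontinuous function $\phi$;
\item[iii)] belongs to $\cQ$ if $T=\prox_{h^2/2}$ for some convex and lower semicontinuous $h:H\to[0,\infty]$ with $h(0)=0$.
\end{itemize}
\end{Def}

Proximal mappings are firmly nonexpansive, and $\cQ\subset\cP$. The class $\cQ$ is not a standard one.

In \cite{ABIS}, Arefidamghani, Behling, Iusem and Santos extend the Circumcentered-Reflection Method (CRM) from projections to firmly nonexpansive operators. They adopt the operators \eqref{eA} as prototypes of the larger family, and all their experiments use members of $\cA_m^0$. To justify this choice they show that such operators are, in general, not projections. This raises the opposite question: how much of the family do the prototypes fill? In other words, what is the closed convex hull of the projections?

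Earlier work gives information from both sides. Moreau \cite{Mor} proved that $\cP$ is convex, so that $\cA_m\subset\cP$; the function $\phi$ is then a proximal average \cite{BGLW}. Zarantonello \cite{Zar} developed an algebra and a spectral theory for projections onto convex cones. Building on his work, Bauschke, Bui and Wang \cite{BBW} determined when a sum or a convex combination of projections is again a projection. For linear operators our question has a classical answer. By the spectral theorem, the closed convex hull of the linear projections consists of the selfadjoint operators between $0$ and $I$, which are the linear proximal mappings, and in finite dimension no closure is needed; see \cite{ChW} for finer results. We know of no earlier nonlinear counterpart of this fact.

Our goal is to provide one, in a sharp quantitative form. Let $\mathbb B$ be the closed unit ball of $H$. We prove that there is an absolute constant $c>0$ such that, for all $H$ and all $m$,
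\begin{equation}\label{emain}
\frac{c}{\sqrt{\min\{m,n\}}}\ \le\ \sup_{T\in\cP}\ \inf_{A\in\cA_m}\ \sup_{x\in\mathbb B}\|A(x)-T(x)\|\ \le\ \frac{6}{\sqrt{\min\{m,n\}}},
\end{equation}
and that the same holds with $\cQ,\cA_m^0$ in place of $\cP,\cA_m$. Thus in infinite dimension Moreau's theorem has a converse: the proximal mappings are precisely the limits of convex combinations of projections, and $\cQ$ consists of the limits of those whose sets contain the origin. In contrast with the linear case, both statements fail in every finite dimension, by a margin of order $n^{-1/2}$, however many sets are used. We also obtain an integral representation of the hull for finite $n$. For $n\ge2$ we obtain exact representations of sufficiently smooth gradient fields whose derivative stays strictly between $0$ and $I$, valid on any ball if $n=\infty$ and locally otherwise.

Both inequalities in \eqref{emain} come from the same fact: far from its set, a projection is almost constant in one direction. For the upper bound, we show that this is the only restriction, since any proximal mapping which ignores one direction is a limit of midpoints of two projections. We then spread the loss over many orthogonal directions. For the lower bound, we build a proximal mapping which turns the inequality of Definition \ref{d1}(i) almost into an equality at a small scale, and which oscillates at that scale in every direction. Most of the projections in a good approximation would have to reproduce these oscillations, and the distant ones cannot. We borrow Pierra's product space \cite{Pie}, the known link between proximal mappings and projections compressed to a subspace (see \cite{BMR}), and a theorem of Kashin \cite{Kas}.

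Section \ref{s2} collects some properties of $\cP$ and $\cQ$. The upper bound is proved in Section \ref{s3} and the lower bound in Section \ref{s4}. Section \ref{s5} describes the closed convex hull, and Section \ref{s6} contains the exact representations. In Section \ref{s7} we return briefly to CRM. The advantage over alternating projections conjectured in \cite{ABIS} holds on $\cQ$, in the worst-case sense and for small error bound constants, although it fails for general firmly nonexpansive operators.

\section{Some properties of proximal mappings and projections}\label{s2}

We begin with known facts on proximal mappings; \cite{BaC} is a general reference.

\begin{proposition}\label{p1}
\begin{itemize}
\item[i)] $T\in\cP$ if and only if $T$ is nonexpansive and is the gradient of a convex function. In particular, $\cP$ is convex, is invariant under addition of constant vectors, and contains $\cA_m$.
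\item[ii)] If $T=\prox_\phi$, then $T$ and $I-T$ are firmly nonexpansive, and the function $x\mapsto\phi(T(x))+\frac12\|x-T(x)\|^2$ has gradient $I-T$.
\item[iii)] $\cP$ is closed under pointwise limits.
\item[iv)] If $\mu,\mu'>0$, $y=\prox_{\mu\phi}(x)$ and $p=(x-y)/\mu$, then $\|\prox_{\mu'\phi}(x)-y\|\le|\mu-\mu'|\,\|p\|$.
\end{itemize}
\end{proposition}

\begin{proof}
Items (i) and (ii) are due to Moreau \cite{Mor}. By \cite{Roc}, $T\in\cP$ if and only if the set of pairs $(T(x),x-T(x))$ is cyclically monotone, and this gives (iii). In (iv) we have $p\in\partial\phi(y)$, so that $y=\prox_{\mu'\phi}(y+\mu'p)$, and $\prox_{\mu'\phi}$ is nonexpansive.
\end{proof}

The next property is specific to projections.

\begin{proposition}\label{p2}
Let $x_0\notin C$, $d=\dist(x_0,C)$ and $e=(x_0-P_C(x_0))/d$. Then, for all $x\in H$ and $s\ge0$,
$$\|P_C(x+se)-P_C(x)\|\le\frac{s\,\|x-x_0\|}{d}.$$
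\end{proposition}

\begin{proof}
The point $x'=x+s(x-P_C(x))/d$ has the same projection as $x$. Since $I-P_C$ is nonexpansive, $\|x'-(x+se)\|\le s\|x-x_0\|/d$, and the result follows from the nonexpansiveness of $P_C$.
\end{proof}

We now give two further descriptions of $\cQ$.

\begin{proposition}\label{p3}
For $T:H\to H$ the following statements are equivalent.
\begin{itemize}
\item[i)] $T\in\cQ$.
\item[ii)] $T(0)=0$, and there exists $z:H\to\re$ with $z(0)=0$ such that, for all $x,x'\in H$,
\begin{equation}\label{ez}
\la x-T(x),T(x)-T(x')\ra\ge z(x)\,(z(x)-z(x')).
\end{equation}
\item[iii)] There exist a Hilbert space $G$ and a closed convex set $K\subset H\times G$, containing the origin, such that $T(x)$ is the first component of $P_K(x,0)$ for all $x\in H$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $T=\prox_{h^2/2}$ with $h\ge0$. Minimizing $\|x-y\|^2+t^2$ subject to $t\ge h(y)$, first in $t$, we get
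\begin{equation}\label{eepi}
P_{\operatorname{epi}h}(x,0)=\big(T(x),h(T(x))\big).
\end{equation}
Inequality \eqref{ez} can be written as
$$\big\la(x,0)-(T(x),z(x)),\ (T(x'),z(x'))-(T(x),z(x))\big\ra\le0 .$$
By the variational characterization of projections, (i) implies (ii) with $z=h\circ T$. For the same reason (ii) implies (iii), with $G=\re$ and $K$ the closed convex hull of the points $(T(x),z(x))$.

Assume (iii), and let $h(y)=\inf\{\|g\|:(y,g)\in K\}$. This function is convex and $h(0)=0$. Since $K$ is weakly closed and balls of $G$ are weakly compact, $h$ is lower semicontinuous. Minimizing $\|x-y\|^2+\|g\|^2$ over $K$, first in $g$, we find that $T=\prox_{h^2/2}$.
\end{proof}

\begin{Cor}\label{c1}
The class $\cQ$ contains $\cA_m^0$ for all $m$, and is closed under pointwise limits.
\end{Cor}

\begin{proof}
Take $A\in\cA_m^0$ as in \eqref{eA}. Following \cite{Pie}, endow $H^m$ with the inner product $\sum_i\al_i\la x^i,y^i\ra$. The diagonal is an isometric copy of $H$, and projecting onto it amounts to taking the weighted mean. Hence Proposition \ref{p3}(iii) holds, with $G$ the orthogonal complement of the diagonal and $K=C_1\times\dots\times C_m$.

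Taking $x'=0$ in \eqref{ez} gives $|z(x)|\le\|x\|$. By Tychonoff's theorem, a pointwise convergent net in $\cQ$ has a subnet along which the functions $z$ converge pointwise, and \eqref{ez} passes to the limit.
\end{proof}

Given $x_0\in H$ and $\lambda>0$, we will use the {\it change of scale} which replaces $T$ by
\begin{equation}\label{escale}
x\mapsto\big(T(x_0+\lambda x)-x_0\big)/\lambda .
\end{equation}
It commutes with convex combinations and takes $P_C$ to $P_{(C-x_0)/\lambda}$, so that it maps $\cA_m$ onto itself. It takes $\prox_{h^2/2}$ to the operator of the same form associated with $h(x_0+\lambda\,\cdot)/\lambda$.

\section{Approximation by convex combinations of projections}\label{s3}

For a unit vector $e$, let $\Pi_e$ be the projection onto $e^\perp$, and for $T\in\cP$ put $T_e=\Pi_e\circ T\circ\Pi_e$. If $T=\nabla\psi$ then $T_e=\nabla(\psi\circ\Pi_e)$. By Proposition \ref{p1}(i), $T_e$ is a proximal mapping of $H$, and its restriction to $e^\perp$ is a proximal mapping of $e^\perp$. We call $T\in\cP$ {\it flat} when $T=T_e$ for some $e$. We show first that two projections are enough for flat mappings.

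\begin{proposition}\label{p4}
Let $e$ be a unit vector.
\begin{itemize}
\item[i)] If $T\in\cP$, then $T_e$ is a limit of elements of $\cA_2$, uniformly on bounded sets.
\item[ii)] If $T\in\cQ$, then some $A\in\cA_2^0$ satisfies $\|A(x)-T_e(x)\|\le|\la x,e\ra|$ for all $x\in H$.
\end{itemize}
\end{proposition}

\begin{proof}
i) Write the restriction of $T_e$ to $e^\perp$ as $\prox_\phi$, and let $f=\phi\circ T_e$. By Proposition \ref{p1}(ii), $f$ is bounded on bounded sets. For $R>0$ define the closed convex sets
$$K_R^\pm=\{y\pm te:\ y\in e^\perp,\ t\ge R+\phi(y)/R\}.$$
Given $x\in H$, let $y=T_e(x)$, $p=\Pi_e(x)-y\in\partial\phi(y)$, and
\begin{equation}\label{eTheta}
\Theta_R^\pm(x)=x+\left(\frac{f(x)}{R^2}\mp\frac{\la x,e\ra}{R}\right)\big(\Pi_e(x)-T_e(x)\big).
\end{equation}
By the subgradient inequality, $p\mp Re$ is an outer normal to $K_R^\pm$ at the point $y\pm(R+f(x)/R)e$. Subtracting this point from $\Theta^\pm_R(x)$ we get $\mu\,(p\mp Re)$, where $\mu=1+f(x)/R^2\mp\la x,e\ra/R$. If $x$ ranges over a bounded set and $R$ is large, then $\mu>0$, and therefore
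\begin{equation}\label{epair}
P_{K_R^\pm}\big(\Theta_R^\pm(x)\big)=T_e(x)\pm\big(R+f(x)/R\big)e .
\end{equation}
As $R\to\infty$, $\Theta_R^\pm\to I$ uniformly on bounded sets. Since projections are nonexpansive, $\frac12(P_{K_R^+}+P_{K_R^-})\to T_e$ in the same sense.

ii) The restriction of $T_e$ to $e^\perp$ satisfies Proposition \ref{p3}(iii) with the same set $K$ as $T$, and with $\re e\times G$ in place of $G$. Hence it equals $\prox_{h^2/2}$ for some convex and lower semicontinuous $h:e^\perp\to[0,\infty]$ with $h(0)=0$. The sets $K^\pm=\{y\pm te: y\in e^\perp,\ t\ge h(y)\}$ contain the origin. By \eqref{eepi}, $A=\frac12(P_{K^+}+P_{K^-})$ agrees with $T_e$ on $e^\perp$. Thus $\|A(x)-T_e(x)\|=\|A(x)-A(\Pi_e(x))\|\le|\la x,e\ra|$.
\end{proof}

Next we recover $T$, up to a small error, from its flat parts.

\begin{proposition}\label{p5}
Let $T\in\cP$, and let $e_1,\dots,e_\ell$ be orthonormal vectors, orthogonal to $T(0)$. Then, for all $x\in H$,
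$$\Big\|\frac1\ell\sum_{i=1}^\ell T_{e_i}(x)-T(x)\Big\|\le\frac{2\|x\|}{\sqrt\ell}.$$
\end{proposition}

\begin{proof}
We have
\begin{equation}\label{eflat}
T_{e_i}(x)-T(x)=\Pi_{e_i}\big(T(\Pi_{e_i}(x))-T(x)\big)-\la T(x)-T(0),e_i\ra e_i .
\end{equation}
The first terms have norms adding up to at most $\sum_i|\la x,e_i\ra|\le\sqrt\ell\,\|x\|$. The second ones are mutually orthogonal, so that their sum has norm at most $\|T(x)-T(0)\|\le\|x\|$.
\end{proof}

These two propositions give the upper bound in \eqref{emain}.

\begin{Thm}\label{t1}
Let $m\ge1$ and $k=\min\{m,n\}$.
\begin{itemize}
\item[i)] For every $T\in\cP$ and $\rho>0$ there exists $A\in\cA_m$ such that $\|A(x)-T(x)\|\le6\rho/\sqrt k$ whenever $\|x\|\le\rho$.
\item[ii)] For every $T\in\cQ$ there exists $A\in\cA_m^0$ such that $\|A(x)-T(x)\|\le6\|x\|/\sqrt k$ for all $x\in H$.
\end{itemize}
\end{Thm}

\begin{proof}
If $k=1$, take the projection onto $\{T(0)\}$. Otherwise let $\ell=\min\{\lfloor m/2\rfloor,n-1\}\ge k/3$, and choose $e_1,\dots,e_\ell$ as in Proposition \ref{p5}. In the mean of the $T_{e_i}$, replace each term by a midpoint of two projections given by Proposition \ref{p4}. This uses $2\ell\le m$ sets. In case (i) the additional error can be made smaller than $\rho/\sqrt\ell$. In case (ii) it is at most $\frac1\ell\sum_i|\la x,e_i\ra|\le\|x\|/\sqrt\ell$. Finally, $3/\sqrt\ell\le6/\sqrt k$.
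\end{proof}

\section{Optimality of the approximation rate}\label{s4}

In this section we prove the lower bound in \eqref{emain}. We need two systems of coordinates such that every vector is well spread in at least one of them.

\begin{Lem}\label{l1}
There is an absolute constant $c_0\in(0,1/4]$ with the following property. For every $H$ there exist a probability space $(\Omega,\nu)$ and surjective linear isometries $W_1,W_2:H\to L^2(\nu)$ such that every unit vector $e$ satisfies $\|W_be\|_{L^1}\ge c_0$ for some $b\in\{1,2\}$.
\end{Lem}

\begin{proof}
Kashin's theorem (\cite{Kas}; see also Lecture 4 in \cite{Bal}) provides an absolute constant $c_0>0$ and, for each finite $n$, an orthogonal matrix $O$ such that $\max\{\|e\|_1,\|Oe\|_1\}\ge c_0\sqrt n\,\|e\|_2$ for all $e\in\re^n$. This is the claim, with $\nu$ uniform on $n$ points.

Let $n=\infty$, let $\Gamma$ index an orthonormal basis of $H$, and let $\nu$ be the uniform product measure on $\{-1,1\}^\Gamma$. The closed span $\mathcal R$ of the coordinate functions and its orthogonal complement in $L^2(\nu)$ are both isometric to $H$. Split $H=H_1\oplus H_2$ orthogonally, with both summands isometric to $H$, and choose $W_b$ mapping $H_b$ onto $\mathcal R$. For some $b$, the component $e_b$ of $e$ in $H_b$ satisfies $\|e_b\|^2\ge1/2$. By Khintchine's inequality $\|W_be_b\|_{L^4}\le3^{1/4}\|e_b\|$, and by H\"older's inequality
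$$\|e_b\|^2=\la W_be,W_be_b\ra\le3^{1/4}\|e_b\|\,\|W_be\|_{L^{4/3}}\le3^{1/4}\|e_b\|\,\|W_be\|_{L^1}^{1/2}.$$
Hence $\|W_be\|_{L^1}\ge1/(2\sqrt3)>1/4$.
\end{proof}

We fix the absolute constants
\begin{equation}\label{econst}
L=\frac6{c_0},\qquad c_1=\frac{c_0}{12},\qquad r=\frac{c_1}{208L},\qquad\eta=\frac{c_1^2}{4000},
\end{equation}
and a number $a>0$ with $(L+1)a\le r/2$, to be chosen later. Note that $r\le1/100$ and $a\le r/10$. The closed ball with center $x$ and radius $s$ is denoted by $B(x,s)$.

Let $\varphi:\re\to\re$ be the piecewise affine function which interpolates $t^2/2$ at the points of $a\mathbb Z$. It is convex, $0\le\varphi(t)-t^2/2\le a^2/8$, and its subgradients at $t$ are within $a/2$ of $t$. For $\mu\in[1,2]$, the function $\sigma_\mu=\prox_{\mu\varphi}$ has slope $1$ on intervals of length $a$, which alternate with intervals of length $\mu a$ where it has slope $0$. Moreover, $|\sigma_\mu(t)-t/(1+\mu)|\le a/2$.

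Put $\Phi_b(y)=\int\varphi(W_by)\,d\nu$. Then $\prox_{\mu\Phi_b}(x)=W_b^{-1}(\sigma_\mu\circ W_bx)$, and
\begin{equation}\label{ePhi}
0\le\Phi_b(y)-\frac{\|y\|^2}2\le\frac{a^2}8,\qquad\Big\|\prox_{\mu\Phi_b}(x)-\frac{x}{1+\mu}\Big\|\le\frac a2 .
\end{equation}
A {\it staircase of type $b$} is an operator $S(x)=\prox_{\mu\Phi_b}(x-\bar x)$, with $\mu\in[1,2]$ and $\bar x\in H$.

Let $w_b=aW_b^{-1}(\mathbf 1)$, a vector of norm $a$. For an operator $F$ we write $\Delta_bF(x)=F(x+w_b)-F(x)$. The mean over $s\in[0,La]$ is denoted by $\EE_s$. The next proposition contains the two properties of staircases that we need: they are rigid, and they oscillate.

\begin{proposition}\label{p6}
Let $A=\sum_i\al_iP_i$ be a convex combination of projections and $x\in H$. Assume that $\|A-S\|\le\eta a$ on $B(x,(L+1)a)$ for some staircase $S$ of type $b$. Then
\begin{itemize}
\item[i)] $\sum_i\al_i\|\Delta_bP_i(x)-\Delta_bA(x)\|^2\le8\eta a^2$;
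\item[ii)] $\big(\EE_s\|\Delta_bA(x+se)-\Delta_bA(x)\|^2\big)^{1/2}\ge\frac34c_1a$ for every unit vector $e$ with $\|W_be\|_{L^1}\ge c_0$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\xi=W_b(x-\bar x)$, where $\bar x$ and $\mu$ are the parameters of $S$.

i) At each point of $\Omega$, let $\xi'$ be the smaller of $\xi+a$ and the first breakpoint of $\sigma_\mu$ beyond $\xi$. Breakpoints are at least $a$ apart, so that $\sigma_\mu$ is affine, with slope $0$ or $1$, on each of the intervals $[\xi,\xi']$ and $[\xi',\xi+a]$. Put $x'=\bar x+W_b^{-1}\xi'$.

Let $(y,y')$ be either $(x,x')$ or $(x',x+w_b)$, and write $d=y'-y$, $g=S(y')-S(y)$. Then $\|d\|\le a$, and $W_bg$ is the product of $W_bd$ and an indicator function. Consequently $\la g,d-g\ra=0$ and $\|d-2g\|=\|d\|$. By assumption $A(y')-A(y)=g+\zeta$ with $\|\zeta\|\le2\eta a$. Setting $g_i=P_i(y')-P_i(y)$, we obtain
\begin{align*}
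\sum_i\al_i\|g_i-(g+\zeta)\|^2&=\sum_i\al_i\|g_i\|^2-\|g+\zeta\|^2\le\la g+\zeta,d\ra-\|g+\zeta\|^2\\
&=\la\zeta,d-2g\ra-\|\zeta\|^2\le2\eta a^2,
\end{align*}
using the firm nonexpansiveness of each $P_i$ in the first inequality. Adding the increments for the two pairs, (i) follows from the triangle inequality.

ii) The function $D(t)=\sigma_\mu(t+a)-\sigma_\mu(t)$ has period $(1+\mu)a\le3a$. In each period its graph contains a triangle of base $2a$ and height $a$, on which $D$ is uniformly distributed in $[0,a]$. So the mean of $(D-\gamma)^2$ over a period is at least $\frac23\cdot\frac{a^2}{12}$, for every constant $\gamma$. At least half of any interval of length $3a$ or more is covered by whole periods, and hence the mean over such an interval is at least $a^2/36$.

Let $\Omega'=\{|W_be|\ge c_0/2\}$. By the Cauchy--Schwarz inequality $c_0\le c_0/2+\nu(\Omega')^{1/2}$, i.e., $\nu(\Omega')\ge c_0^2/4$. At each point of $\Omega'$, the number $\xi+sW_be$ sweeps an interval of length at least $3a$ as $s$ runs over $[0,La]$. Therefore
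$$\EE_s\|\Delta_bS(x+se)-\Delta_bS(x)\|^2=\int\EE_s\big(D(\xi+sW_be)-D(\xi)\big)^2d\nu\ge\frac{c_0^2a^2}{144}=c_1^2a^2 .$$
Replacing $S$ by $A$ changes the vector on the left by at most $4\eta a\le c_1a/4$.
\end{proof}

We now build one operator which looks like a staircase of each type in prescribed regions. Fix a unit vector $u$ and let
$$(t_1,t_2,t_3,t_4)=(1,\,1+4r,\,2,\,2+4r),\qquad(b_1,b_2,b_3,b_4)=(1,2,1,2),\qquad x_j=3t_ju .$$

\begin{proposition}\label{p7}
There exist an absolute constant $R>0$ and a continuous convex function $h:H\to[0,\infty)$ with $h(-R^2u)=0$, such that $T=\prox_{h^2/2}$ has the following properties for $1\le j\le4$.
\begin{itemize}
\item[i)] $\|T(x_j)-t_ju\|\le r$.
\item[ii)] For each $x\in B(x_j,r/2)$ there is a staircase $S$ of type $b_j$ such that $\|T-S\|\le\eta a/2$ on $B(x,(L+1)a)$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\phi_j(y)=\Phi_{b_j}(y)+t_j\la u,y\ra-t_j^2/2$. For $\mu\in[1,2]$, the operator
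$$S_{j,\mu}(x)=\prox_{\mu\phi_j}(x)=\prox_{\mu\Phi_{b_j}}(x-\mu t_ju)$$
is a staircase of type $b_j$. Call $(j,x,\mu)$ admissible if $x\in B(x_j,r)$ and $1\le\mu\le1+r/10$. To such a triple we associate $y=S_{j,\mu}(x)$ and $p=(x-y)/\mu\in\partial\phi_j(y)$. By \eqref{ePhi},
\begin{equation}\label{ey}
\|y-t_ju\|\le\frac{\|x-x_j\|+2(\mu-1)t_j}{1+\mu}+\frac a2\le r .
\end{equation}
Thus $\|\mu p-2t_ju\|\le2r$, and since $r\le1/100$,
\begin{equation}\label{ep}
\|p\|\le5,\qquad\la p,u\ra\ge1,\qquad0\le\phi_j(y)\le5 .
\end{equation}
For $i\ne j$ we have $|t_i-t_j|\ge4r$, so that \eqref{ePhi} and \eqref{ey} give
\begin{equation}\label{edom}
\phi_j(y)-\phi_i(y)\ge\tfrac12(\la u,y\ra-t_i)^2-\tfrac12(\la u,y\ra-t_j)^2-\tfrac{a^2}8\ge4r^2-\tfrac{a^2}8>0 .
\end{equation}

Let $\phi$ be the supremum of the affine functions $\phi_j(y)+\la p,\cdot-y\ra$ over all admissible triples. Then $\phi\le\max_i\phi_i$, and $\phi$ is convex and Lipschitz with constant $5$. By \eqref{edom}, $\phi(y)=\phi_j(y)$ and $p\in\partial\phi(y)$ for each admissible triple. Since $\phi(0)\le0$, \eqref{ep} yields $\phi(-su)\le-s$ for $s\ge0$. Define $R$ and $h$ by
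$$R^2=50\max\{1/r,\ (L+1)/\eta\},\qquad h=\max\{0,\ R+\phi/R\}.$$
Then $h(-R^2u)=0$.

Fix $x\in B(x_j,r)$. By \eqref{ep} and the intermediate value theorem, some $\mu\in[1,1+r/10]$ satisfies $\mu=1+\phi_j(S_{j,\mu}(x))/R^2$. For this triple $h(y)=R\mu$ and $p/R\in\partial h(y)$, so that $x-y=\mu p$ is a subgradient of $h^2/2$ at $y$. This means that
$$T(x)=S_{j,\mu(x)}(x),\qquad\text{where }\ \mu(x)=1+\phi(T(x))/R^2 .$$
Item (i) follows from \eqref{ey}. For $x,x'\in B(x_j,r)$, Proposition \ref{p1}(iv) and \eqref{ep} give
$$\|T(x')-S_{j,\mu(x)}(x')\|\le5\,|\mu(x')-\mu(x)|\le25\,\|x'-x\|/R^2 .$$
This proves (ii), because $(L+1)a\le r/2$ and $25(L+1)/R^2\le\eta/2$.
\end{proof}

We can now prove the lower bound. The operator belongs to $\cQ$, while the approximating sets are arbitrary, so that the result applies to both versions of \eqref{emain}.

\begin{Thm}\label{t2}
There is an absolute constant $c>0$ with the following property. For every $H$ and every integer $k\ge1$ there exists $T\in\cQ$ such that
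$$\sup_{x\in\mathbb B}\|A(x)-T(x)\|\ge\frac c{\sqrt k}$$
for all $A\in\cA_m$ with $\min\{m,n\}\le k$.
\end{Thm}

\begin{proof}
Let $\rho=r\sqrt\eta/2$ and $a=\eta\rho/(L\sqrt k)$, so that $(L+1)a\le r/2$. Take $T$ from Proposition \ref{p7}. We claim that no $A\in\cA_m$ with $\min\{m,n\}\le k$ satisfies
\begin{equation}\label{eclose}
\|A-T\|\le\eta a/2\quad\text{on }B(0,7).
\end{equation}
The theorem follows from the claim through the change of scale \eqref{escale} with center $-R^2u$ and $\lambda=R^2+7$, which turns $T$ into an element of $\cQ$.

Suppose that $A=\sum_i\al_iP_i$, with $P_i=P_{C_i}$, satisfies \eqref{eclose}. By Proposition \ref{p7}(ii), Proposition \ref{p6} applies with $b=b_j$ at every point of $B(x_j,r/2)$.

We show first that a fixed proportion of the sets is far from $x_1=3u$ or from $x_3=6u$. Let $v_i=I-P_i$. By Proposition \ref{p7}(i) and \eqref{eclose},
$$\sum_i\al_i\|v_i(x_3)-v_i(x_1)\|\ge\|3u-A(x_3)+A(x_1)\|\ge2-2r-\eta a\ge1.9 .$$
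Each norm on the left is at most $3$, so the indices for which it is at least $1$ have total weight at least $0.45$. For each of them, $C_i$ is at distance at least $1/2$ from $x_1$ or from $x_3$. In view of Lemma \ref{l1}, there exist $x_0\in\{x_1,x_3\}$, $b\in\{1,2\}$ and a set $J$ of indices, with $\sum_{i\in J}\al_i\ge1/10$, such that
$$\dist(x_0,C_i)\ge\tfrac12\quad\text{and}\quad\|W_be_i\|_{L^1}\ge c_0\qquad(i\in J),$$
where $e_i=v_i(x_0)/\|v_i(x_0)\|$. Choose $j$ with $b_j=b$ and $\|x_j-x_0\|\le12r$.

Define $q_i(x)=\|\Delta_bP_i(x)-\Delta_bA(x)\|^2$, so that $0\le q_i\le4a^2$ on $H$. Take $x\in B(x_j,r/2)$, $i\in J$ and $s\in[0,La]$. Both $x$ and $x+w_b$ lie within $13r$ of $x_0$. By Proposition \ref{p2},
$$\|\Delta_bP_i(x+se_i)-\Delta_bP_i(x)\|\le52Lra=c_1a/4 .$$
Comparing with Proposition \ref{p6}(ii), we see that the increment of $\Delta_bP_i-\Delta_bA$ between $x$ and $x+se_i$ has mean square at least $c_1^2a^2/4$. Together with Proposition \ref{p6}(i), this gives
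\begin{equation}\label{etwo}
\sum_i\al_iq_i(x)\le8\eta a^2,\qquad q_i(x)+\EE_s\,q_i(x+se_i)\ge\frac{c_1^2a^2}8\quad(i\in J),
\end{equation}
for all $x\in B(x_j,r/2)$.

We reach a contradiction by integrating \eqref{etwo} against a measure which is almost invariant under all the translations $se_i$. The span of the vectors $e_i$, $i\in J$, has dimension at most $k$. Let $Z$ be a standard Gaussian vector in this span, and $X=x_j+\rho Z/\sqrt k$. By Markov's inequality, $X$ lies outside $B(x_j,r/2)$ with probability at most $4\rho^2/r^2=\eta$. Hence $\sum_i\al_i\,\EE\,q_i(X)\le12\eta a^2$, and some $i\in J$ satisfies $\EE\,q_i(X)\le120\eta a^2$.

For $s\in[0,La]$, the total variation distance between the laws of $X$ and $X+se_i$ is at most $s\sqrt k/\rho\le\eta$. So $\EE\,q_i(X+se_i)\le124\eta a^2$. The second inequality in \eqref{etwo} now yields
$$244\,\eta\ge(1-\eta)\frac{c_1^2}{8}\ge\frac{c_1^2}{16},$$
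contradicting \eqref{econst}.
\end{proof}

The constant $c$ produced by this proof is very small, and we have made no attempt to improve it.

\section{Description of the closed convex hull}\label{s5}

Let $\overline\cA$ and $\overline{\cA^0}$ be the closures of $\bigcup_m\cA_m$ and $\bigcup_m\cA_m^0$ in the topology of uniform convergence on bounded sets. Let $\cE$ be the set formed by the operators $P_C-P_C(0)$ and the flat proximal mappings which vanish at the origin. In finite dimension, flat mappings are all that can arise from sets escaping to infinity.

\begin{proposition}\label{p8}
If $n<\infty$, then $\cE$ is compact.
\end{proposition}

\begin{proof}
By the Arzel\`a--Ascoli theorem it suffices to prove that $\cE$ is closed. Let $S$ be the limit of a sequence in $\cE$. Then $S(0)=0$, and $S\in\cP$ by Proposition \ref{p1}. If infinitely many terms are flat, then $S$ is flat, because the unit sphere is compact. So assume that $S=\lim_j(P_j-P_j(0))$, where the $P_j$ are projections.

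If a subsequence of $\{P_j(0)\}$ converges, then the corresponding $P_j$ converge to an operator $P$ with $\la x-P(x),P(x')-P(x)\ra\le0$ for all $x,x'$. Hence $P$ is the projection onto the closed convex hull of its range, and $S=P-P(0)$.

Otherwise $\|P_j(0)\|\to\infty$. Let $e$ be a cluster point of $-P_j(0)/\|P_j(0)\|$. By Proposition \ref{p2}, $S$ is constant on all lines parallel to $e$. Monotonicity of $S$ gives $\la S(x),x+se\ra\ge0$ for all $s\in\re$, so that $\la S(x),e\ra=0$. Thus $S=S_e$.
\end{proof}

\begin{Thm}\label{t3}
\begin{itemize}
\item[i)] If $n=\infty$, then $\overline\cA=\cP$ and $\overline{\cA^0}=\cQ$. The closures for pointwise convergence are the same.
\item[ii)] If $n<\infty$, then $\overline\cA\subsetneq\cP$ and $\overline{\cA^0}\subsetneq\cQ$. In this case $T\in\overline\cA$ if and only if there is a Borel probability measure $\pi$ on $\cE$ such that
$$T(x)=T(0)+\int_{\cE}S(x)\,d\pi(S)\qquad\text{for all }x\in H .$$
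\end{itemize}
\end{Thm}

\begin{proof}
By Proposition \ref{p1} and Corollary \ref{c1}, the pointwise closures are contained in $\cP$ and $\cQ$ respectively. Item (i) then follows from Theorem \ref{t1}. The inclusions in (ii) are strict by Theorem \ref{t2} with $k=n$.

In a Fr\'echet space, the closed convex hull of a compact set is the set of barycenters of the probability measures on it (see Chapter 3 in \cite{Rud}). So the formula in (ii) says that $T-T(0)$ lies in the closed convex hull of $\cE$. This holds for $T\in\cA_m$, and hence for $T\in\overline\cA$. Conversely, $\overline\cA$ is closed and convex. It is invariant under addition of any vector $v$, because $(1-t)A+tP_{\{v/t\}}\to A+v$ as $t\downarrow0$. By Proposition \ref{p4}(i) it contains the flat mappings, and therefore all of $\cE$.
\end{proof}

\section{Exact representation under a smoothness condition}\label{s6}

We say that $T$ is {\it representable} on a set $V$ if there exist closed convex sets $C_i$ and weights $\al_i>0$, with $\sum_{i=1}^\infty\al_i=1$, such that the series $\sum_{i=1}^\infty\al_iP_{C_i}$ converges to $T$ uniformly on $V$. The sets may be very distant, and we do not require absolute convergence. However, the resulting expansion $T(x)-T(y)=\sum_i\al_i(P_{C_i}(x)-P_{C_i}(y))$ always converges absolutely.

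From now on $V$ is the open unit ball. For $q\ge1$, let $Y^q$ be the space of gradient fields on $V$ whose derivatives of orders $0,\dots,q$ are bounded and uniformly continuous, with the usual $C^q$ norm. Let $\cC^q$ be the closure in $Y^q$ of the set of those elements of $Y^q$ which agree on $V$ with a finite convex combination of projections. The set $\cC^q$ is convex. The argument of the open mapping theorem reduces our task to finding its interior points.

\begin{proposition}\label{p9}
Every interior point $T$ of $\cC^q$ is representable on $V$.
\end{proposition}

\begin{proof}
Suppose that $\cC^q$ contains the ball of radius $\rho$ around $S_0=T$. Given $S_{j-1}$ in this ball, choose a finite convex combination of projections $A_j$ with $\|A_j-S_{j-1}\|_{Y^q}<2^{-j}\rho$, and let $S_j=2S_{j-1}-A_j$. Then $\|S_j-S_{j-1}\|_{Y^q}<2^{-j}\rho$, so that all the $S_j$ stay in the ball. Since $T=\sum_{j=1}^N2^{-j}A_j+2^{-N}S_N$, we get $T=\sum_j2^{-j}A_j$, with the $A_j$ uniformly bounded on $V$.

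It remains to remove the grouping of the terms. Let $N_j$ be a positive integer which bounds on $V$ the norms of all the projections appearing in $A_j$. Write $2^{-j}A_j$ as $N_j$ consecutive copies of $2^{-j}A_j/N_j$, and expand each copy. The partial sums within this block are bounded by $2^{-j}(\sup_V\|A_j\|+1)$, and so the expanded series converges uniformly.
\end{proof}

We also need a smooth version of Proposition \ref{p4}(i).

\begin{proposition}\label{p10}
If $T\in\cP$ is flat and its restriction to $V$ belongs to $Y^q$, then this restriction belongs to $\cC^q$.
\end{proposition}

\begin{proof}
The flat mappings $T(\lambda\,\cdot)/\lambda$ converge to $T$ in $Y^q$ as $\lambda\uparrow1$. So we may assume that $T$ has the same regularity on a larger concentric ball $V'$. We use the notation of the proof of Proposition \ref{p4}(i). By Proposition \ref{p1}(ii), $f$ also has this regularity on $V'$. By \eqref{eTheta}, the same is true of $\Theta_R^\pm$, and $\Theta_R^\pm-I$ has $C^q$ norm $O(1/R)$ on $V'$.

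By the contraction principle and the inverse function theorem, for large $R$ the map $\Theta_R^\pm$ has a right inverse $\Psi_R^\pm:V\to V'$, with uniformly continuous derivatives up to order $q$, and $\Psi^\pm_R\to I$ in the $C^q$ norm. From \eqref{epair},
$$P_{K_R^\pm}\mp Re=\big(T\pm R^{-1}fe\big)\circ\Psi_R^\pm\quad\text{on }V .$$
The right hand side tends to $T$ in $Y^q$, by the chain rule and the uniform continuity of the derivatives of $T$. Hence so does $\frac12(P_{K_R^+}+P_{K_R^-})$.
\end{proof}

In infinite dimension we combine these results with the averaging of Section \ref{s3}. In finite dimension we use instead an inversion formula of integral geometry, as is customary in the theory of ridge functions (see, e.g., \cite{Ito}). The required smoothness does not grow with $n$.

\begin{Thm}\label{t4}
\begin{itemize}
\item[i)] Let $n=\infty$, and let $T:H\to H$ be a Fr\'echet differentiable gradient field. Assume that $T'$ is uniformly continuous on bounded sets, and that $\eps I\preceq T'(x)\preceq(1-\eps)I$ for some $\eps>0$ and all $x\in H$. Then $T$ is representable on every ball.
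\item[ii)] Let $2\le n<\infty$, and let $T$ be a gradient field of class $C^3$ near $x_0$, with $0\prec T'(x_0)\prec I$. Then $T$ is representable on a neighborhood of $x_0$.
\end{itemize}
\end{Thm}

\begin{proof}
i) By \eqref{escale} we may take the ball to be $V$, and we may assume that $\eps<1/2$. By Proposition \ref{p9}, it suffices to prove that every $S\in Y^1$ with $\|S-T\|_{Y^1}\le\eps/8$ belongs to $\cC^1$.

We check first that $S$ extends to a proximal mapping, by the interpolation argument of \cite{THG}. For a gradient field $F=\nabla\psi$, let
$$\Gamma_F(x,x')=\psi(x')-\psi(x)-\la F(x),x'-x\ra-\tfrac12\|F(x')-F(x)\|^2 .$$
This expression is concave in $F$, and it is well known to be nonnegative when $\psi$ is convex on $H$ with nonexpansive gradient. We have $T=(1-2\eps)F+2\eps(I/2)$ with $F\in\cP$, so that $\Gamma_T(x,x')\ge\frac\eps4\|x-x'\|^2$. On $V\times V$,
$$|\Gamma_S(x,x')-\Gamma_T(x,x')|\le2\|S-T\|_{Y^1}\|x-x'\|^2,$$
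and hence $\Gamma_S\ge0$ there. Write $S=\nabla\psi$, and let $f(x)=\la S(x),x\ra-\psi(x)-\frac12\|S(x)\|^2$. The inequality $\Gamma_S(x',x)\ge0$ is equivalent to $f(x')\ge f(x)+\la x-S(x),S(x')-S(x)\ra$. Therefore
$$\phi(y)=\sup_{x\in V}\{f(x)+\la x-S(x),y-S(x)\ra\}$$
satisfies $x-S(x)\in\partial\phi(S(x))$, i.e., $S=\prox_\phi$ on $V$.

Let $\{e_i\}$ be an infinite orthonormal sequence. Since $\Pi_{e_i}(V)\subset V$, Proposition \ref{p10} shows that $S^\ell=\frac1\ell\sum_{i=1}^\ell S_{e_i}$ belongs to $\cC^1$. As in \eqref{eflat}, $\|S^\ell-S\|\le2/\sqrt\ell+\|S(0)\|/\ell$ on $V$. For the derivatives we have
$$(S^\ell)'(x)=\frac1\ell\sum_{i=1}^\ell\Pi_{e_i}S'(\Pi_{e_i}(x))\,\Pi_{e_i}.$$
If $x\in V$, at most $\sqrt\ell$ indices satisfy $|\la x,e_i\ra|>\ell^{-1/4}$. Since $S'$ is bounded and uniformly continuous, replacing each $S'(\Pi_{e_i}(x))$ by $M=S'(x)$ causes an error which tends to $0$ uniformly in $x$. If $Q$ is the projection onto the span of $e_1,\dots,e_\ell$, then
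$$\sum_{i=1}^\ell(\Pi_{e_i}M\Pi_{e_i}-M)=-QM-MQ+\sum_{i=1}^\ell\la Me_i,e_i\ra\,e_i\otimes e_i ,$$
which has norm at most $3\|M\|$. Hence $S^\ell\to S$ in $Y^1$, and $S\in\cC^1$.

ii) We claim that $M_0=\frac{n-1}{2n}I$ is an interior point of $\cC^3$. Let $g$ be a $C^\infty$ function with compact support in $2V$. For a unit vector $e$ and $y\in e^\perp$, let $X_eg(y)=\int_\re g(y+te)\,dt$. The inversion formula for the X-ray transform (see Section II.2 in \cite{Nat}) states that
$$g=\int g_e\,de,\qquad g_e=\gamma_n\,(\Lambda X_eg)\circ\Pi_e .$$
Here $de$ is the uniform probability on the unit sphere, $\gamma_n$ is a constant, and $\Lambda$ is the square root of the negative Laplacian of $e^\perp$.

The operator $\Lambda$ commutes with derivatives. It maps $C^2$ boundedly into $L^\infty$, because $\Lambda w(y)$ is a multiple of $\int_{e^\perp}(2w(y)-w(y+z)-w(y-z))\|z\|^{-n}dz$. Hence the Hessian of $g_e$ is bounded by $\kappa_n\|g\|_{C^4}$, with $\kappa_n$ depending only on $n$. If $\kappa_n\|g\|_{C^4}\le1/2$, then $\frac12\Pi_e+\nabla g_e$ is a smooth flat proximal mapping, and it depends continuously on $e$ as an element of $Y^3$. By Proposition \ref{p10},
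$$M_0+\nabla g=\int\big(\tfrac12\Pi_e+\nabla g_e\big)\,de\ \in\ \cC^3 .$$
Every element of $Y^3$ is the gradient on $V$ of a $C^4$ function, compactly supported in $2V$, of comparable norm. Such a function is a $C^4$ limit of smooth ones, and the claim follows.

Let $\cC^3$ contain the ball of radius $\rho$ around $M_0$, and put $M=T'(x_0)$. For small $t>0$, the symmetric matrix $M_1=(M-tM_0)/(1-2t)$ lies between $0$ and $I$, and so it is a convex combination of linear projections. For every vector $v$,
$$v+M=tM_0+tP_{\{v/t\}}+(1-2t)M_1 .$$
Thus $\cC^3$ contains the ball of radius $t\rho$ around the affine map $v+M$, whatever $v$ is. The rescaled operator \eqref{escale} is at distance $O(\lambda)$ in $Y^3$ from such a map. For small $\lambda$ it is representable on $V$ by Proposition \ref{p9}, and undoing the change of scale completes the proof.
\end{proof}

Item (i) is false for every finite $n$. Indeed, the operators satisfying its hypotheses are then dense in $\cP$, as one sees by mollifying and mixing with $I/2$, and Theorem \ref{t2} applies.

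\section{A consequence for CRM}\label{s7}

Let $H=\re^n$, let $T$ be firmly nonexpansive, and let $U$ be an affine manifold. Assume that the set $F$ of fixed points of $T$ in $U$ is nonempty. For $x\in U\setminus F$, put $v=x-P_U(T(x))$, which is nonzero. By Section 3 of \cite{ABIS}, the steps of the Method of Alternating Projections (MAP) and of CRM are
$$x^S=x-v,\qquad x^C=x-\frac{\|x-T(x)\|^2}{\|v\|^2}\,v ,$$
and $\dist(x^C,F)\le\dist(x^S,F)\le\dist(x,F)$. The error bound used there is the following.

\medskip
\noindent{\bf EB}: $\|x-T(x)\|\ge\omega\dist(x,F)$ for some $\omega\in(0,1)$ and all $x\in U$.
\medskip

Under {\bf EB}, it is shown in \cite{ABIS} that both methods reduce the distance to $F$ by the factor $\sqrt{1-\omega^2}$, and experiments are reported which suggest that CRM has the better constant. For general $T$ the worst-case constants are equal. Indeed, take $U=\re^2$, $\sin\vartheta=\omega$, and let $T$ be $\cos\vartheta$ times the rotation by $\vartheta$. Then {\bf EB} holds, and $x^C=x^S=T(x)$ has norm $\sqrt{1-\omega^2}\,\|x\|$.

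The experiments could not detect this. By Corollary \ref{c1} all their operators lie in $\cQ$, and so does the associated operator in the product space, which corresponds to $h=(\sum_ih_i(x^i)^2)^{1/2}$. On $\cQ$ there is a better bound.

\begin{proposition}\label{p11}
Assume that $T\in\cQ$, that $F\ne\emptyset$ and that {\bf EB} holds. Then, for all $x\in U\setminus F$,
$$\dist(x^C,F)\le(1+3\omega^2)^{-1/2}\dist(x,F).$$
\end{proposition}

\begin{proof}
Let $T=\prox_{h^2/2}$, and put
$$b=\|v\|^2,\qquad f=\|x-T(x)\|^2,\qquad a=f+h(T(x))^2,\qquad s=\omega^2\dist(x^C,F)^2 .$$
By {\bf EB}, $\max\{b,s\}\le f\le a$. Using {\bf EB} at $x^S$ and then \eqref{eepi},
$$s\le\|x^S-T(x^S)\|^2\le\dist\big((x^S,0),\operatorname{epi}h\big)^2\le\|x^S-T(x)\|^2+h(T(x))^2=a-b .$$
Let $y=P_F(x)$, so that $h(y)=0$. Inequality \eqref{ez}, with $z=h\circ T$ and $x'=y$, gives $\la v,x-y\ra=\la x-T(x),x-y\ra\ge a$. Hence
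$$\dist(x,F)^2-\dist(x^C,F)^2\ge\|x-y\|^2-\|x^C-y\|^2\ge f(2a-f)/b .$$
The last expression increases with $f$ on $[0,a]$. It is therefore at least $b+2s$ if $b\ge s$, and at least $s(2b+s)/b$ if $b\le s$. In both cases it is at least $3s$.
\end{proof}

When $U$ is a line in the plane and $T$ projects onto another line at angle $\vartheta$, MAP has the exact constant $1-\omega^2$. This exceeds $(1+3\omega^2)^{-1/2}$ whenever $\omega^2\le1/5$. In this range, then, the worst-case constant of CRM on $\cQ$ is strictly better than that of MAP. We do not claim that our constant is sharp. Earlier comparisons of this kind concern the case in which $T$ is a projection; see \cite{ABBIS} for convex sets and \cite{Bel} for the sharp rate on subspaces.

\end{document}
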